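# What the Matrix Norm Regularizer of Robustified Multivariate Regression Protects Against: A Phase Transition under the Max-Sliced Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Paschalidis relax Wasserstein *Distributionally Robust Optimization (DRO)* for *Multivariate Linear Regression (MLR)* into a problem regularized by a mixed matrix norm. The relaxation is known to be loose, and we ask what its excess buys. For the $\ell_r$ loss with $1\le r\le2$, we show that their regularizer is, within universal constants, the least penalty that protects against a *max-sliced* Wasserstein ball. For $2<r<\infty$ and $K$ responses, the least such penalty is larger by a factor $\Lambda_r^{K+o(K)}$, with an explicit $\Lambda_r>1$. If the empirical loss may be inflated by a constant, the worst-case factor becomes $\exp(\Theta(K^{1/2-1/r}))$. For *Multiclass Logistic Regression (MLG)*, a finite penalty in general requires inflating the loss by $K-1$. We also determine, up to a logarithm when $r>2$, the dimension-free radius at which the regularized MLR objective bounds the out-of-sample loss. For the exact Wasserstein formulation no such radius tends to zero.

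## 1 Introduction

We study the prediction of $K$ responses from $p$ covariates when the test distribution may differ from the training distribution. Chen and Paschalidis [1] hedge against a Wasserstein ball and relax the resulting min-max problem to a regularized one, which they call MLR-SR. Sotudian, Chen and Paschalidis [2] later showed that for the $\ell_r$ loss the exact penalty is an operator norm, which can be smaller by a factor $K^{1/r}$. This makes the mixed norm of [1] look like an artifact of the derivation. Is there a natural ambiguity set for which it is the right penalty?

Our candidate is the max-sliced Wasserstein ball, which constrains each one-dimensional projection of the data separately. For bounded Euclidean data, a radius of order $N^{-1/2}$ captures the true distribution in any dimension [5]. Montiel Olea et al. [3] introduced this ball into DRO, and Wu, Li and Mao [4] showed that with a single linear score it yields the same problem as the ordinary ball. That reduction is unavailable with several responses. The general comparison between the two metrics on a bounded subset of $\mathbb R^d$ is only Hölder, with the sharp exponent $2/(d+2)$ [6, 7], so it gives no penalty linear in the radius.

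We determine the least linear penalty for every $r$. It matches MLR-SR within universal constants for $r\le2$, and exceeds it exponentially for $r>2$. The failure is severe: for $r>2$, a shift of size $\exp(-cK^{1/2-1/r})$ can double a loss of order one, and the exponent $1/2-1/r$ is sharp. Against sampling error, however, MLR-SR gives a dimension-free guarantee for all $1<r<\infty$, which the tighter formulation of [2] cannot give. We are not aware of earlier versions of these results.

Several tools are borrowed. Representing a norm by a positive or signed mixture of functions $|\theta'z|$ is classical [8, 9, 10], and the Gaussian expression in Theorem 2.1 appears in the theory of summing operators [11]. Ongie et al. [12] study least-norm ridge representations and find piecewise linear functions of infinite cost. Our lower bound for $r>2$ combines the spike-in-noise instances used for norm estimation [13] with weights adapted from Špalek's dual polynomial for OR [14]. At $r=\infty$ it parallels Razborov's bound for set disjointness [15]. The matching upper bound uses the Newman–Rivlin approximation of a monomial, in the form given in [16].

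Section 2 presents the formulations, Section 3 the out-of-sample guarantees, and Section 4 some closed-form cases. Section 5 concludes. All proofs are in the Supplementary.

**Notational convention.** A prime denotes transposition, and $r,s\in[1,\infty]$ satisfy $1/r+1/s=1$. As in [1], $\|A\|_{a,b}$ is the $\ell_b$ norm of the vector of $\ell_a$ norms of the columns of $A$. We write $\mathcal S$ for the unit sphere of $\ell_s$, $\mathcal L$ for the 1-Lipschitz functions on $\mathbb R$ that vanish at $0$, and $\|\nu\|$ for the total variation norm of a signed measure. All distributions have finite first moments. The constants $c,C,K_0>0$ depend only on $r$ and on the parameter $\lambda$ below, and may change between lines.

## 2 Formulations

### 2.1 Multivariate Linear Regression

Let $z=(x,y)\in\mathbb R^{p+K}$ and $B\in\mathbb R^{p\times K}$, and let $b_1,\dots,b_K$ be the rows of $\tilde B=[-B',I_K]$. We use the loss suggested in [1],
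$$h_B(z)=\|y-B'x\|_r=\|\tilde Bz\|_r .$$
Let $\hat L(B)$ be its mean under the empirical distribution $\hat{\mathbb P}_N$. MLR-SR minimizes $\hat L(B)+\epsilon\,\mathrm{SR}(B)$, where
$$\mathrm{SR}(B)=\|\tilde B'\|_{s,r}=\Big(\sum_{k=1}^K\|b_k\|_s^r\Big)^{1/r}.$$

The max-sliced Wasserstein distance is the largest $W_1$ distance between the two laws of $\theta'z$, over $\theta\in\mathcal S$:
$$\overline W(\mathbb P,\mathbb Q)=\sup_{\theta\in\mathcal S,\ \phi\in\mathcal L}\Big\{\mathbb E^{\mathbb Q}\phi(\theta'z)-\mathbb E^{\mathbb P}\phi(\theta'z)\Big\}.$$
It is at most the Wasserstein distance induced by $\|\cdot\|_r$, so its balls contain those of [1]. The worst-case loss is
$$V_\epsilon(B)=\sup\big\{\mathbb E^{\mathbb Q}h_B:\ \overline W(\hat{\mathbb P}_N,\mathbb Q)\le\epsilon\big\}.$$

**Definition 1 (Least penalty).** For a Lipschitz loss $h\ge0$ and $\lambda\ge1$, let $\rho_\lambda(h)$ be the least $\rho\ge0$ such that
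$$\mathbb E^{\mathbb Q}h\le\lambda\,\mathbb E^{\mathbb P}h+\rho\,\overline W(\mathbb P,\mathbb Q)\qquad\text{for all }\mathbb P,\mathbb Q,$$
with $\rho_\lambda(h)=\infty$ if there is none. We abbreviate $\rho_\lambda(h_B)$ to $\rho_\lambda(B)$.

Empirical distributions are dense for $W_1$. Hence $\rho_\lambda(B)$ is also the least $\rho$ for which $V_\epsilon(B)\le\lambda\hat L(B)+\epsilon\rho$ holds for every dataset and radius. In particular, $\rho_1$ is the best regularizer that a relaxation of the kind in [1] can have.

**Theorem 2.1.** *Let $1\le r\le2$. For all $p$, $K$ and $B$,*
$$0.3\,\mathrm{SR}(B)\le\rho_1(B)\le2.5\,\mathrm{SR}(B).$$
*For $r=1$, $\rho_1(B)=\mathrm{SR}(B)$. For $r=2$ and $g\sim\mathcal N(0,I_K)$,*
$$\mathrm{SR}(B)\le\rho_1(B)=\sqrt{\pi/2}\;\mathbb E\|\tilde B'g\|_2\le\sqrt{\pi/2}\;\mathrm{SR}(B).$$

Thus the MLR-SR objective with parameter $\epsilon$ bounds the loss over the whole max-sliced ball of radius $0.4\epsilon$. At no $B$ can its penalty be reduced by more than a constant factor. The other relaxation in [1], MLR-1S, lacks this property for $r<2$: its penalty at $B=0$ is $K^{1/s}$, whereas $\rho_1(0)\ge0.3K^{1/r}$.

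For $2<r<\infty$, define the even function $\gamma_r$ and the number $\Lambda_r$ by
$$e^{-|t|^r}=\int_{\mathbb R}\cos(t\xi)\,\gamma_r(\xi)\,d\xi,\qquad \Lambda_r=\int_{\mathbb R}|\gamma_r(\xi)|\,d\xi .$$
We have $\Lambda_r>1$, because $\int\gamma_r=1$ and $e^{-|t|^r}$ is not a characteristic function.

**Theorem 2.2.** *Let $2<r\le\infty$. The following hold for all $p$ and $B$.*

*(a) If $r<\infty$ and $K\ge K_0$, then*
$$cK^{-3}\Lambda_r^K\,\mathrm{SR}(B)\le\rho_1(B)\le CK\Lambda_r^K\,\mathrm{SR}(B).$$
*If $r=\infty$ and $K\ge3$, then $\rho_1(B)=\infty$.*

*(b) For every fixed $\lambda>1$ and all $K\ge K_0$,*
$$\exp\big(cK^{1/2-1/r}\big)\le\rho_\lambda(B)\le\exp\big(CK^{1/2-1/r}\big)\,\mathrm{SR}(B).$$

After rescaling the data, the lower bound in (b) gives two distributions with
$$\mathbb E^{\mathbb Q}h_B=1,\qquad\mathbb E^{\mathbb P}h_B<1/\lambda,\qquad\overline W(\mathbb P,\mathbb Q)\le2\exp(-cK^{1/2-1/r}).$$
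The upper bound shows that the exponent $1/2-1/r$ cannot be increased when $\mathrm{SR}(B)$ is polynomial in $K$.

### 2.2 A Geometric Perspective on the Formulation

Both theorems rest on a dual description of $\rho_\lambda$.

**Definition 2 (Generating measure).** A finite even signed measure $\nu$ on $\mathcal S$ *generates* the function $g_\nu(z)=\int|\theta'z|\,d\nu(\theta)$.

By Aleksandrov's uniqueness theorem [8, §3.5], $g_\nu$ determines $\nu$.

**Theorem 2.3.** *For every seminorm $h$ and every $\lambda\ge1$,*
$$\rho_\lambda(h)=\min\{\|\nu\|:\ h\le g_\nu\le\lambda h\},$$
*where $\min\emptyset=\infty$. In particular, $\rho_1(h)$ is the total variation of the generating measure of $h$, and is infinite if there is none.*

For $r\le2$ the generating measure of $h_B$ is positive and comes from a stable law. For $r>2$ it is signed, and Theorem 2.2 measures the cancellation it needs.

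We can also decide when the relaxation is exact. It helps to let the loss use a norm $\ell_q$ different from that of the metric. For $1\le q\le2$, let $\xi^{(q)}$ be a symmetric random vector of the appropriate dimension $d$ with $\mathbb E|u'\xi^{(q)}|=\|u\|_q$. For $q>1$ we take normalized i.i.d. symmetric $q$-stable coordinates. For $q=1$ we take the uniform law on the points $\pm d\,e_j$.

**Theorem 2.4.** *(a) Let $1\le q\le2\le r\le\infty$, and use the loss $\|\tilde Bz\|_q$. For every dataset, radius and $B$,*
$$V_\epsilon(B)=\hat L(B)+\epsilon\,\mathbb E\|\tilde B'\xi^{(q)}\|_s=\hat L(B)+\epsilon\,\mathbb E\|\tilde B\xi^{(s)}\|_q .$$

*(b) Let $K\ge3$, and use the loss $\|\tilde Bz\|_r$. There is a function $\rho$ with $V_\epsilon(B)=\hat L(B)+\epsilon\rho(B)$ for every dataset, radius and $B$ if and only if $r=2$.*

### 2.3 Multiclass Logistic Regression

Let $B=[w_1\cdots w_K]$. The log-loss of a point $x$ in class $j$ is
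$$h_B(x,j)=\log\Big(1+\sum_{k\ne j}e^{(w_k-w_j)'x}\Big).$$
Label changes are given a very large cost in [1], and we forbid them. Accordingly, Definition 1 is applied to pairs with common class probabilities $\pi_j$. Their distance is $\sum_j\pi_j\overline W(\mathbb P_j,\mathbb Q_j)$, where $\mathbb P_j,\mathbb Q_j$ are the class-conditional laws of $x$.

**Theorem 2.5.** *Let $K\ge2$. If $\lambda\ge K-1$, then $\rho_\lambda(B)\le\max_j\sum_k\|w_k-w_j\|_s$. If $1\le\lambda<K-1$ and $w_1,\dots,w_K$ are affinely independent, then $\rho_\lambda(B)=\infty$.*

For two classes this is the familiar regularized logistic regression. With three or more classes, no regularizer has the property in Theorem 2.1.

## 3 Performance Guarantees for MLR

Suppose now that the $N\ge2$ samples are drawn independently from $\mathbb P^*$. We ask how large $\epsilon$ must be for the regularized objective to bound the out-of-sample loss:
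$$\mathbb E^{\mathbb P^*}h_B\le\hat L(B)+\epsilon\,\mathrm{SR}(B)\qquad\text{for all }B.\tag{1}$$

**Assumption 1.** $\|z\|_r\le R$ almost surely.

**Theorem 3.1.** *Let $1<r<\infty$.*

*(a) Under Assumption 1, for all $p$, $K$ and $0<\delta<1$, inequality (1) holds with probability at least $1-\delta$ when*
$$\epsilon=R\sqrt{\frac{\log(1/\delta)}{2N}}+R\cdot\begin{cases}5N^{-1/s},&r\le2,\\ C(\log N/N)^{1/r},&r>2.\end{cases}$$

*(b) For $p=2N$ and $K=N$, there is a distribution satisfying Assumption 1 for which, on every sample, (1) forces*
$$\epsilon\ge\tfrac12RN^{-1/\max(r,s)}.$$
*If $\mathrm{SR}(B)$ is replaced by the exact Wasserstein penalty $\max_{\|z\|_r\le1}\|\tilde Bz\|_r$, then (1) forces $\epsilon\ge R/2$.*

**Remark.** The rate is sharp for $r\le2$. For $r>2$ a factor $(\log N)^{1/r}$ remains between the bounds. At $r=2$, vector contraction [17] gives a radius of order $R\sqrt{K/N}$, and part (a) removes the factor $\sqrt K$. The form of the loss matters, since general Lipschitz losses admit no dimension-free polynomial rate on the Frobenius ball [18]. For $r\le2$, Theorem 2.1 extends (1) to every test distribution $\mathbb Q$ once $2.5\,\overline W(\mathbb P^*,\mathbb Q)$ is added to $\epsilon$.

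## 4 Closed-Form Examples

Theorem 2.4(a) gives the following exact reformulations.

| Loss | Metric | Exact max-sliced regularizer |
|---|---|---|
| $\ell_2$ | $\ell_2$ | $\sqrt{\pi/2}\,\mathbb E\lVert\tilde B'g\rVert_2$ |
| $\ell_1$ | $\ell_r$, $r\ge2$ | $\lVert\tilde B'\rVert_{s,1}$ |
| $\ell_q$, $q\le2$ | $\ell_\infty$ | $\lVert\tilde B\rVert_{q,1}=K+\sum_{j=1}^p\lVert(B_{j1},\dots,B_{jK})\rVert_q$ |

By the first row and Theorem 2.1, the Euclidean MLR-SR estimator tested in [1] minimizes $V_\epsilon$ within a factor $\sqrt{\pi/2}<1.26$ on every dataset. In the other rows a mixed norm of the type used in [1] is exact. The last row with $q=2$ is the multi-task group lasso penalty.

## 5 Conclusions

For $r\le2$, the excess of MLR-SR over the exact Wasserstein penalty is, up to constants, the price of max-sliced robustness. For $r>2$ that price is exponential in $K$, and it remains exponential in $K^{1/2-1/r}$ if a constant-factor guarantee suffices. For all $1<r<\infty$, the same excess yields a dimension-free out-of-sample bound. We leave open whether the logarithm in Theorem 3.1 is needed.

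## Supplementary

We use the identities
$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt,\qquad\int_0^\infty\frac{1-e^{-t^r}}{t^2}\,dt=\Gamma(1/s)\quad(1<r<\infty).\tag{2}$$

A signed measure $\mu$ with finite first absolute moment has a *radial projection* $\nu$ on $\mathcal S$, defined by $\int F\,d\nu=\int\|\theta\|_sF(\theta/\|\theta\|_s)\,d\mu$. Projection preserves integrals of positively homogeneous functions. It satisfies $\|\nu\|\le\int\|\theta\|_s\,d|\mu|$, with equality if $\mu\ge0$.

### A. Proof of Theorem 2.3

If $h\le g_\nu\le\lambda h$, then
$$\mathbb E^{\mathbb Q}h-\lambda\mathbb E^{\mathbb P}h\le\mathbb E^{\mathbb Q}g_\nu-\mathbb E^{\mathbb P}g_\nu\le\|\nu\|\,\overline W(\mathbb P,\mathbb Q).$$

Conversely, let $\rho=\rho_\lambda(h)<\infty$. With locally uniform convergence on $\mathcal L$, the space $\mathcal S\times\mathcal L$ is compact and metrizable. Let $\mathcal C$ consist of the functions $\int\phi(\theta'z)\,dm(\theta,\phi)$, where $m$ is a probability measure on this space. For pointwise convergence, $\mathcal C$ is compact and convex, and $\mathcal I=\{g:h\le g\le\lambda h\}$ is closed and convex.

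If $\rho\,\mathcal C$ and $\mathcal I$ were disjoint, strict separation would give a finitely supported signed measure $\sigma$ with
$$\inf_{g\in\mathcal I}\int g\,d\sigma>\rho\sup_{g\in\mathcal C}\int g\,d\sigma .$$
All these functions vanish at $0$. After changing the atom at $0$ and rescaling, we may therefore assume $\sigma=\mathbb Q-\mathbb P$, with disjointly supported probability measures. The inequality becomes $\mathbb E^{\mathbb Q}h-\lambda\mathbb E^{\mathbb P}h>\rho\overline W(\mathbb P,\mathbb Q)$, a contradiction. Hence $\mathcal I$ contains some $g(z)=\rho\int\phi(\theta'z)\,dm$.

We now average over scales. For $T>1$ put $\phi_T(u)=\int_1^T\phi(tu)t^{-2}dt$. Substituting $v=t|u|$ and using $|\phi(v)|\le|v|$ gives
$$\big|\phi_T(u)-|u|\,\phi_T(\operatorname{sgn}u)\big|\le2\big|u\log|u|\big|,\qquad|\phi_T(\pm1)|\le\log T.\tag{3}$$
Since $h$ is even and homogeneous, $\mathcal I$ also contains
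$$\frac1{2\log T}\int_1^T\frac{g(tz)+g(-tz)}{t^2}\,dt=\rho\int\frac{\phi_T(1)+\phi_T(-1)}{2\log T}\,|\theta'z|\,dm+O_z\Big(\frac1{\log T}\Big).$$
The main term is $g_{\nu_T}(z)$ for an even measure with $\|\nu_T\|\le\rho$. A weak-* limit point as $T\to\infty$ is the required $\nu$. ∎

### B. Proof of Theorem 2.1

We have $h_B(z)=\mathbb E|(\tilde B'\xi^{(r)})'z|$, so Theorem 2.3 gives $\rho_1(B)=\mathbb E\|\tilde B'\xi^{(r)}\|_s$. This proves the equalities for $r=1$ and $r=2$.

For $r=2$, $\|\tilde B'g\|_2$ has the law of $(\sum_k\varsigma_k^2g_k^2)^{1/2}$, where the $\varsigma_k$ are the singular values of $\tilde B$. By Jensen's inequality, its mean lies between $\sqrt{2/\pi}\,\mathrm{SR}(B)$ and $\mathrm{SR}(B)$.

Let $1<r<2$ and $\beta=\rho_1(B)/\mathrm{SR}(B)$. Take three independent sequences:

- uniform random signs $\sigma_j$;
- $a_j=\tau_j^{-1/r}$, where the $\tau_j$ are the arrival times of a unit-rate Poisson process;
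- i.i.d. vectors $v_j$, equal to $b_k/\|b_k\|_s$ with probability $\|b_k\|_s^r/\mathrm{SR}(B)^r$.

By LePage's representation [19, Theorem 1.4.2], $\sum_j\sigma_ja_jv_j'z$ is symmetric $r$-stable, with scale a fixed multiple of $(\mathbb E|v_1'z|^r)^{1/r}=h_B(z)/\mathrm{SR}(B)$. Theorem 2.3 therefore gives
$$\beta=\frac{\mathbb E\|\sum_j\sigma_ja_jv_j\|_s}{\mathbb E|\sum_j\sigma_ja_j|}.$$
Khintchine's inequality in each coordinate, with the inequalities of Jensen and Minkowski and $s\ge2$, yields
$$\frac{\|a\|_s}{\sqrt2}\le\mathbb E_\sigma\Big\|\sum_j\sigma_ja_jv_j\Big\|_s\le\sqrt{s-1}\,\|a\|_2,\qquad\frac{\|a\|_2}{\sqrt2}\le\mathbb E_\sigma\Big|\sum_j\sigma_ja_j\Big|\le\|a\|_2.\tag{4}$$

*Upper bound.* If $s\le4$, then (4) gives $\beta\le\sqrt6<2.5$. Let $s>4$. The denominator of $\beta$ is at least $\mathbb Ea_1=\Gamma(1/s)\ge0.88s$, since $0.88\le\Gamma\le1$ on $[1,2]$. Also $\mathbb Ea_2=\mathbb Ea_1/s$, and
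$$\sum_{j\ge3}\mathbb Ea_j^2=\int_0^\infty t^{-2/r}\Pr(\mathrm{Poisson}(t)\ge2)\,dt\le\int_0^1\frac{dt}2+\int_1^\infty t^{-3/2}dt=2.5 .$$
Separating the first two terms of the series and applying (4) to the rest gives
$$\beta\le1+\frac1s+\frac{\sqrt{2.5(s-1)}}{0.88s}<2.5 .$$

*Lower bound.* For $u>r$, the Poisson exponential formula gives $\mathbb E\exp(-t\|a\|_u^u)=\exp(-\Gamma(1-r/u)t^{r/u})$. Integrating one minus each side against $t^{-1-1/u}dt$ gives
$$\mathbb E\|a\|_u=\frac{\Gamma(1-r/u)^{1/r}\,\Gamma(1/s)}{\Gamma(1-1/u)}.$$
Hence, by (4),
$$\sqrt2\,\beta\ge\frac{\mathbb E\|a\|_s}{\mathbb E\|a\|_2}=\Big(\frac{\Gamma(3-r)}{2\Gamma(2-r/2)}\Big)^{1/r}\frac{\Gamma(1/2)}{\Gamma(1/r)}\ge0.44,$$
and $\beta>0.3$. ∎

### C. Proof of Theorem 2.2(a)

Let $r<\infty$ and $\gamma=\gamma_r$, a bounded smooth function. The functions $e^{-|t|^r}$ and $r|t|^re^{-|t|^r}$ lie in the Sobolev spaces $H^2$ and $H^1$, respectively. By Plancherel and Cauchy–Schwarz, $(1+|\xi|)\gamma$ and $\frac d{d\xi}(\xi\gamma)$ are therefore integrable.

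By (2), the signed measure
$$d\mu=\frac\pi{2\Gamma(1/s)}\prod_{k=1}^K\gamma(\xi_k)\,d\xi$$
satisfies $\int|\xi'u|\,d\mu=\|u\|_r$. Let $\nu_0$ be its radial projection, and put $m=\int|\xi_1|\,d|\nu_0|$.

The map $\tilde B'$ is injective, so pushing $\nu_0$ forward by it causes no cancellation. Theorem 2.3 gives $\rho_1(B)=\int\|\sum_k\xi_kb_k\|_s\,d|\nu_0|$. The measure $|\nu_0|$ is invariant under permutations and sign changes of the coordinates. Averaging over signs, we obtain
$$m\max_k\|b_k\|_s\le\rho_1(B)\le m\sum_k\|b_k\|_s,$$
and so $m/K\le\rho_1(B)/\mathrm{SR}(B)\le Km$. Since $m\le\int|\xi_1|\,d|\mu|\le C\Lambda_r^K$, it remains to show that $m\ge cK^{-2}\Lambda_r^K$.

Let $K_1$ be the largest even integer not exceeding $K$. Put
$$\eta(\xi)=\operatorname{sgn}\gamma(\xi)\,\mathbf 1\{|\xi|>1/K\},\qquad H(\xi)=\frac1K\int_0^\infty\prod_{k\le K_1}\eta(\xi_k/t)\,dt .$$
The function $H$ is positively homogeneous and $|H(\xi)|\le|\xi_1|$. Hence
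$$m\ge\int H\,d\mu=\frac\pi{2\Gamma(1/s)K}\int_0^\infty F(t)^{K_1}dt,\qquad F(t)=\int\eta(\xi)\,t\gamma(t\xi)\,d\xi .$$
We have $F(1)\ge\Lambda_r-2\|\gamma\|_\infty/K$. On $[1,\infty)$, $F$ is Lipschitz with constant $\|\frac d{d\xi}(\xi\gamma)\|_{L^1}$. Thus $F\ge\Lambda_r-C/K$ on $[1,1+1/K]$. Since $F^{K_1}\ge0$ everywhere, the bound on $m$ follows.

Now let $r=\infty$ and $K\ge3$, and suppose $\rho_1(B)<\infty$. Setting $x=0$ in Theorem 2.3 gives a representation $\|y\|_\infty=\int|\xi'y|\,d\nu$. Take the one-sided derivative at $y=(1,\dots,1)$ in direction $v$. This expresses $\max_kv_k$ as a linear function of $v$ plus an even one, so $\max_kv_k+\min_kv_k$ is linear. But it equals $1$ at each $e_k$ and $2$ at their sum, a contradiction. ∎

### D. Proof of the lower bound in Theorem 2.2(b)

We construct a signed measure that nearly annihilates each $|\theta'y|$, but no function between $\|y\|_r$ and $\lambda\|y\|_r$.

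*Parameters.* Put $D=K^{1/2-1/r}$, $a=\min(r,4)$, $\delta=1/(4e\lambda)$ and $\eta=\delta K^{-1/r}$. Since $a>2$, we can fix $T\ge4$, depending only on $r$ and $\lambda$, such that
$$12\,T^{1/a-1}\sum_{i\ge1}i^{2/a-2}\le\delta.\tag{5}$$
Let $M=\eta^2K/12=\delta^2D^2/12$ and $n=\lfloor\sqrt{M/(eT)}\rfloor$. Then $Tn^2\le K$, and $n\ge cD$ for $K\ge K_0$.

*Spikes in noise.* Let $S_t$ be continuous-time simple random walk on $\mathbb Z^K$, started at $0$, with total jump rate $1$. Let $U$ be independent and uniform on $[-1,1]^K$. Put $Y_t=S_t+\eta U$ and $f(t)=\mathbb E\|Y_t\|_r$. Then
$$f(0)\le\delta,\qquad f(1)\ge1/e,\qquad f(t)\le3t^{1/a}\quad(1\le t\le K).\tag{6}$$
The second bound follows from Jensen's inequality in $U$ and the event of exactly one jump. For the third, integrality gives $\mathbb E\|S_t\|_a^a\le\mathbb E\|S_t\|_4^4=t+3t^2/K\le4t$, and $\|\cdot\|_r\le\|\cdot\|_a$.

*Weights.* On the $n+2$ nodes $\mathcal T=\{0,1\}\cup\{Ti^2:1\le i\le n\}$, define
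$$w(t)=\frac{(-1)^nT^n(n!)^2}{\prod_{u\in\mathcal T\setminus\{t\}}(t-u)},\qquad\sigma=\sum_{t\in\mathcal T}w(t)\operatorname{Law}(Y_t).$$
Then $w(0)=-1$ and $w(1)=\prod_iTi^2/(Ti^2-1)\ge1$. Using $\prod_{1\le j\le n,\,j\ne i}|i^2-j^2|=(n-i)!(n+i)!/(2i^2)$, we also get
$$|w(Ti^2)|=\frac{2(n!)^2}{(Ti^2-1)(n-i)!(n+i)!}\le\frac4{Ti^2}.$$
By (5) and (6), every measurable $g$ with $\|y\|_r\le g(y)\le\lambda\|y\|_r$ satisfies
$$\int g\,d\sigma\ge\frac1e-2\lambda\delta=\frac1{2e}.\tag{7}$$

*Projections.* The weights form a multiple of a divided difference of order $n+1$. Hence $\sum_tw(t)=0$, and the mean value theorem for divided differences gives
$$\Big|\sum_tw(t)e^{-t\omega}\Big|\le\frac{T^n(n!)^2}{(n+1)!}\,\omega^{n+1}\qquad(\omega\ge0).$$
The characteristic function of $S_t$ is $e^{-t\omega(\xi)}$, where $\omega(\xi)=K^{-1}\sum_k(1-\cos\xi_k)$. That of $\eta U$ has modulus at most $e^{-M\omega(\xi)}$, because $|\sin v/v|\le e^{-\min(v^2,1)/6}$ and $\min(\eta^2v^2,1)\ge\eta^2(1-\cos v)/2$. Using $\omega^ne^{-M\omega}\le n!/M^n$, we obtain
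$$|\hat\sigma(\xi)|\le\omega(\xi)\,(Tn^2/M)^n\le e^{-n}\omega(\xi).$$
Since $\sigma$ has total mass zero, (2) gives
$$\Big|\int|\theta'y|\,d\sigma\Big|\le e^{-n}\,\frac2\pi\int_0^\infty\frac{\omega(t\theta)}{t^2}\,dt=e^{-n}\frac{\|\theta\|_1}K\le e^{-n}\|\theta\|_s.\tag{8}$$

If $h_B\le g_\nu\le\lambda h_B$, apply (7) and (8) to $g(y)=g_\nu(0,y)$. This gives $\|\nu\|\ge e^n/(2e)$, and Theorem 2.3 completes the proof. ∎

### E. Proof of the upper bound in Theorem 2.2(b)

Keep $D=K^{1/2-1/r}$, so that $\|u\|_2\le D\|u\|_r$ on $\mathbb R^K$. We approximate a function of $\|u\|_r$ by a polynomial of degree $O(D)$ in two characteristic functions, and then integrate over scales. The number $L\ge2$ will depend only on $r$ and $\lambda$.

*A scalar function.* If $r<\infty$, let $\psi(t)=|t|^r\chi(t)$, where $\chi$ is a smooth, even, compactly supported cutoff with $0\le\chi\le1$ and $\chi=1$ on $[-L,L]$. If $r=\infty$, let $\psi\ge0$ be smooth, even and compactly supported, with $\psi=0$ on $[-1,1]$ and $\psi\ge L$ on $[1+1/L,L]$.

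In both cases Fourier inversion and $\psi(0)=0$ give
$$\psi(t)=\int(1-\cos t\xi)\,\kappa(\xi)\,d\xi,\qquad J:=1+\int(1+\xi^2)|\kappa(\xi)|\,d\xi<\infty,$$
with $\kappa$ real and even. To see that $J<\infty$ for finite $r$, write $\psi(t)=\sum_{j\ge0}2^{-jr}\psi_0(2^jt)$, where $\psi_0(t)=|t|^r(\chi(t)-\chi(2t))$ is smooth and compactly supported. The $j$-th term contributes $O(2^{-j(r-2)})$.

*Two characteristic functions.* Let $\kappa_\pm$ be the positive and negative parts of $\kappa$, and set
$$G_\pm(u)=\sum_k\int(1-\cos u_k\xi)\,\kappa_\pm(\xi)\,d\xi,\qquad G=G_+-G_-=\sum_k\psi(u_k)\ge0 .$$
Put $M=\lceil JL^3D^2\rceil$ and $n=\lceil\sqrt{LM}\rceil$. Since $G_+\le J\|u\|_2^2$, we have $G_+/M\le1/L$ whenever $\|u\|_r\le L$.

The functions $X_\pm=e^{-G_\pm/M}$ are characteristic functions of symmetric compound Poisson vectors, whose coordinates have variance at most $J/M\le1$. Let $v=1-X_-+X_+\in[0,1]$. We have
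$$v=1-X_-(1-e^{-G/M})\ge e^{-G/M},\qquad M(1-v)=\int_{G_-}^{G_+}e^{-t/M}dt\ge GX_+ .$$
Consequently
$$1-e^{-G}\ge1-v^M\ge1-e^{-GX_+}\ge X_+(1-e^{-G})\ge1-e^{-G}-G_+/M.\tag{9}$$

*Lowering the degree.* Let $S$ be a sum of $M$ independent random signs, and let $T_j$ be the Chebyshev polynomials. Writing $v=\cos\varphi$ shows that $\mathbb E\,T_{|S|}(v)=v^M$. Define
$$H(u)=\mathbb E\big[(1-T_{|S|}(v(u)))\,\mathbf 1\{|S|\le n\}\big].$$
We have $0\le1-T_j(v)\le2$ and $\Pr(|S|>n)\le1/L$. So (9) gives
$$0\le H\le1-e^{-G}\ \text{ everywhere},\qquad H\ge1-e^{-G}-3/L\ \text{ if }\|u\|_r\le L.\tag{10}$$

For each $k$, the norm $\int(1+|\xi_k|)\,d|\mu|$ on signed measures is submultiplicative under convolution. The function $v$ is the Fourier transform of an even measure of norm at most $5$. By the recursion $T_{j+1}=2vT_j-T_{j-1}$, the measure corresponding to $T_j(v)$ has norm at most $11^j$. Since $H(0)=0$, there is thus an even signed measure $\mu$ with
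$$H(u)=\int(1-\cos\xi'u)\,d\mu(\xi),\qquad\int|\xi_k|\,d|\mu|\le11^n\ \text{ for all }k .$$

*Integrating over scales.* By (2),
$$g(u):=\int_0^\infty\frac{H(tu)}{t^2}\,dt=\frac\pi2\int|\xi'u|\,d\mu(\xi).$$
Let $\|u\|_r=1$. Then (10) gives $g(u)\le\Gamma(1/s)$, including when $r=\infty$ and $s=1$. It also gives
$$g(u)\ge\begin{cases}\displaystyle\int_{L^{-1/2}}^L\frac{1-e^{-t^r}}{t^2}\,dt-3L^{-1/2},&r<\infty,\\[2ex]\displaystyle(1-e^{-L}-3/L)\int_{1+1/L}^L\frac{dt}{t^2},&r=\infty.\end{cases}$$
These bounds do not involve $K$, and they tend to $\Gamma(1/s)\ge1$ as $L\to\infty$. Fix $L$ so that they are at least $\Gamma(1/s)/\lambda$.

The function $\lambda g(\tilde Bz)/\Gamma(1/s)$ then lies between $h_B$ and $\lambda h_B$. Theorem 2.3 gives
$$\rho_\lambda(B)\le\frac{\pi\lambda}2\,11^n\sum_k\|b_k\|_s\le2\lambda K\,11^n\,\mathrm{SR}(B).$$
Finally, $n\le CD$ and $\log K\le CD$. ∎

### F. Proof of Theorem 2.4

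(a) Let $h(z)=\|\tilde Bz\|_q$. Theorem 2.3 gives $\rho_1(h)=\mathbb E\|\tilde B'\xi^{(q)}\|_s$, which equals $\mathbb E\,h(\xi^{(s)})$ by Fubini's theorem. This bounds $V_\epsilon$ from above.

For the lower bound, draw $z\sim\hat{\mathbb P}_N$ and, with probability $\alpha$, add an independent vector $(\epsilon/\alpha)\xi^{(s)}$. Each projection on $\theta\in\mathcal S$ moves by $\epsilon$ on average, so the new law lies in the ball. By the triangle inequality, its loss is at least $(1-2\alpha)\hat L(B)+\epsilon\,\mathbb E\,h(\xi^{(s)})$. Let $\alpha\to0$.

(b) The case $r=2$ is contained in (a). Conversely, assume the identity and take $B=0$. By definition $\rho(0)=\rho_1(0)$. Taking the dataset $\{0\}$ and $\epsilon=1$ gives
$$\rho_1(0)=\sup\big\{\mathbb E\,h_0(\Delta):\ \mathbb E|\theta'\Delta|\le\|\theta\|_s\text{ for all }\theta\big\}\le K .$$
So $h_0$ has a generating measure $\nu$, and $r<\infty$ by Theorem 2.2(a).

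Along a maximizing sequence, the radial projections of the laws of $\Delta$ have bounded mass. A weak limit point generates a seminorm $n\le\|\cdot\|_s$, with nonnegative generating measure, such that $\int n\,d\nu=\|\nu\|$. Since $0\le n\le1$ on $\mathcal S$, it follows that $\nu\ge0$ and that $n=1$ on the support of $\nu$.

Dor's theorem [10] states that for $2<a<\infty$ the $\ell_a$ norm on $\mathbb R^3$ has no nonnegative generating measure. Since $\nu\ge0$, this excludes $r>2$.

If $1<r<2$, stable densities are positive, so the support of $\nu$ is the whole unit sphere of the response coordinates. There $n=\|\cdot\|_s$ with $2<s<\infty$, again contradicting Dor's theorem.

If $r=1$, then $n(e_k)=1$ for three response coordinates. For uniform signs and real $u_k$, we have $\mathbb E|\sum_{k\le3}\sigma_ku_k|\ge\frac12\sum_{k\le3}|u_k|$. Integrating against the generating measure of $n$ gives $\mathbb E\,n(\sum_{k\le3}\sigma_ke_k)\ge3/2$, contrary to $n\le\|\cdot\|_\infty$. ∎

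### G. Proof of Theorem 2.5

For class $j$, put $g_j(x)=\sum_{k\ne j}\log(1+e^{(w_k-w_j)'x})$. Then $h_B(x,j)\le g_j(x)\le(K-1)h_B(x,j)$. Each summand is a $\|w_k-w_j\|_s$-Lipschitz function of one unit projection. This proves the first claim.

For the second, place all mass in class $K$. The linear map $Ax=((w_k-w_K)'x)_{k<K}$ is onto $\mathbb R^{K-1}$. With $f(x)=\max(0,\max_k(Ax)_k)$, we have $f\le h_B(\cdot,K)\le f+\log K$.

Let $Z$ be the image, under a linear right inverse of $A$, of a uniform point of $\{e_1,\dots,e_{K-1},-\sum_{k<K}e_k\}$. Then
$$\mathbb EZ=0,\qquad\mathbb Ef(Z)=\frac{K-1}K,\qquad\mathbb Ef(-Z)=\frac1K .$$
For $T\ge2$, let $\tau$ be independent of $Z$, with density proportional to $t^{-2}$ on $[1,T]$. Let $\mathbb Q$ and $\mathbb P$ be the laws of $\tau Z$ and $-\tau Z$. By (3),
$$(1-1/T)\big(\mathbb E^{\mathbb Q}-\mathbb E^{\mathbb P}\big)\phi(\theta'x)=\mathbb E[\theta'Z]\,\big(\phi_T(1)-\phi_T(-1)\big)+O(1)=O(1),$$
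uniformly in $T$, $\phi\in\mathcal L$ and $\theta\in\mathcal S$. Thus $\overline W(\mathbb P,\mathbb Q)$ stays bounded as $T\to\infty$. On the other hand, $\mathbb E\tau\ge\log T$, so
$$\mathbb E^{\mathbb Q}h_B-\lambda\mathbb E^{\mathbb P}h_B\ge\frac{K-1-\lambda}K\log T-\lambda\log K\longrightarrow\infty .\qquad∎$$

### H. Proof of Theorem 3.1

By scaling, take $R=1$. For a class $\mathcal F$, write $\Delta(\mathcal F)=\sup_{f\in\mathcal F}(\mathbb E^{\mathbb P^*}f-\mathbb E^{\hat{\mathbb P}_N}f)$.

(a) The functions in $\mathcal H=\{h_B/\mathrm{SR}(B)\}$ take values in $[0,1]$. By McDiarmid's inequality, it suffices to bound $\mathbb E\Delta(\mathcal H)$.

For $r\le2$, Section B shows that every member of $\mathcal H$ has a nonnegative generating measure of mass at most $2.5$. Symmetrization and scalar contraction give
$$\mathbb E\Delta(\mathcal H)\le\frac5N\,\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_r\le5N^{-1/s}.$$
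The last step uses $\mathbb E_\sigma\|\sum_i\sigma_iz_i\|_r^r\le\sum_i\|z_i\|_r^r$.

For $r>2$, define $a_j=\tau_j^{-1/r}$ and $v_j$ as in Section B, and replace the sum by a supremum, as in de Haan's representation [20]. The Poisson void probability gives $\Pr(\sup_ja_j|v_j'z|\le t)=\exp(-t^{-r}\mathbb E|v_1'z|^r)$. Hence
$$\frac{h_B(z)}{\mathrm{SR}(B)}=\frac1{\Gamma(1/s)}\,\mathbb E\sup_ja_j|v_j'z| .$$
Let $A=\sup_jj^{1/r}a_j$. Since $\Pr(\tau_j<t)\le t^j/j!$, we have $\Pr(A>t)\le\sum_j(et^{-r})^j$, and so $\mathbb EA\le C$. The random supremum above is $A$ times a member of
$$\mathcal G=\Big\{z\mapsto\sup_jj^{-1/r}|\theta_j'z|:\ \|\theta_j\|_s\le1\Big\}.$$
Therefore $\Delta(\mathcal H)\le C\Delta(\mathcal G)$.

We use Zhang's covering bound [21, Theorem 4]. On any $N$ points of the unit $\ell_r$ ball, $2\le r<\infty$, the linear functions with $\|\theta\|_s\le a$ have a uniform $\alpha$-cover whose binary log-cardinality is at most
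$$36(r-1)\,a^2\alpha^{-2}\log_2\big(2\lceil4a/\alpha+2\rceil N+1\big).$$
To cover $\mathcal G$ at scale $\alpha\in[1/N,1]$, discard the terms with $j>\alpha^{-r}$ and cover the others separately. The log-cardinality is at most
$$C\sum_{j\le\alpha^{-r}}j^{-2/r}\alpha^{-2}\log N\le C\alpha^{-r}\log N .$$
Symmetrization and Dudley's entropy integral, truncated at $\alpha_0=(\log N/N)^{1/r}$, give
$$\mathbb E\Delta(\mathcal G)\le C\Big(\alpha_0+\sqrt{\frac{\log N}N}\int_{\alpha_0}^1\alpha^{-r/2}d\alpha\Big)\le C\alpha_0 .$$

(b) Let $y=0$, and let $x$ be uniform on $e_1,\dots,e_{2N}$. Every sample misses a set $\mathcal J$ of $N$ indices. Let $B_1$ have columns $e_j$, $j\in\mathcal J$. Let $B_2$ have one column $\sum_{j\in\mathcal J}e_j$ and all other columns zero.

Both $tB_1$ and $tB_2$ have empirical loss $0$ and expected loss $t/2$. As $t\to\infty$, we have $\mathrm{SR}(tB_1)/t\to N^{1/r}$ and $\mathrm{SR}(tB_2)/t\to N^{1/s}$. The operator norm penalty of $tB_1$, divided by $t$, tends to $1$. Substituting in (1) proves both claims. ∎
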